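# The exact second-order error of linear one-pass Temporal Difference methods

Claude

*Autonomous unpublished manuscript*

**Contents**

Annotation · 1 Introduction · 2 Literature review · 3 Notations and definitions · 4 Main results · 5 Conclusion · References · A Technical proofs · B Auxiliary results

## Annotation

We study policy evaluation with bounded linear features from $T$ independent stationary transitions. Call a method *linear one-pass* if it reads each sample once and combines values of the Temporal Difference (TD) operator with deterministic scalar coefficients. This class contains TD(0) and variance-reduced TD (VRTD), with arbitrary deterministic step sizes and averaging weights.

For every instance with non-degenerate noise, we prove that the best mean squared error in the class is
$$\frac{\mathrm{Tr}(\Sigma_\infty)}{T}+\frac{2\kappa\log T}{T^2}+O(T^{-2}),$$
with an explicit constant $\kappa$. The error is taken in the worst case over initial points in a unit ball and over an arbitrarily small rescaling of the instance. It is attained by a new algorithm with linear memory, which needs to know $T$ but no constant of the problem.

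VRTD with epochs of fixed size has a second term of order at least $T^{-3/2}$ under any deterministic tuning. On a family of continuous-state instances with $d$ features, the logarithm persists for nonlinear methods that observe at most $d$ values of the operator per sample. A second pass over the data removes it.

## Keywords

Temporal Difference Learning, Variance Reduction, Second-order Optimality, Lower Bounds, Linear Stochastic Approximation

## 1 Introduction

Consider a Markov decision process with transition kernel $P$, reward $r$ and discount factor $\gamma\in(0,1)$. Fix a policy $\pi$ with stationary distribution $\mu$, and approximate its value function by $\psi(s)^\top\theta$, where $\psi:S\to\mathbb R^d$. A transition $Z_t=(s_t,a_t,s_t')$ defines the stochastic TD operator
$$g_t(\theta)=A_t\theta-b_t,\qquad A_t=\psi(s_t)\{\psi(s_t)-\gamma\psi(s_t')\}^\top,\qquad b_t=\psi(s_t)r(s_t,a_t).$$
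The target is $\theta_*=\bar A^{-1}\bar b$, where $\bar A=\mathbb EA_t$ and $\bar b=\mathbb Eb_t$. Averaged TD(0) estimates it with mean squared error (MSE) asymptotic to $\mathrm{Tr}(\Sigma_\infty)/T$, where $\Sigma_\infty$ is the Polyak-Ruppert covariance.

Horbach [8] studied the terms that follow this leading one. For TD(0) started at $\theta_*$, Theorem 1 of [8] with the best constant step size gives
$$\mathbb E^{1/2}\|\hat\theta-\theta_*\|^2\le\sqrt{\mathrm{Tr}(\Sigma_\infty)/T}+O(T^{-5/6}).\tag{1}$$
The same work bounds the error of VRTD with epochs of fixed size. It asks whether such modifications of TD can be implemented optimally when the constants of the problem are unknown.

We determine how far the remainder can be reduced by any choice of step sizes, weights, epochs and control variables. We measure it by
$$\mathcal D_T=T^2\,\mathbb E\|\hat\theta-\theta_*\|^2-T\,\mathrm{Tr}(\Sigma_\infty).$$
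The ratio $\mathcal D_T/\mathrm{Tr}(\Sigma_\infty)$ is a deficiency in the sense of Hodges and Lehmann [7]. To first order, it is the number of samples lost against the benchmark $\mathrm{Tr}(\Sigma_\infty)/T$.

All results assume independent stationary transitions and bounded features and rewards. The lower bounds also assume non-degenerate noise.

- **Lower bound.** Every linear one-pass method has $\mathcal D_T\ge2\kappa\log T-O(1)$, in the worst case over the initial point and a small rescaling of the instance (Theorem 1). Memory and the number of evaluations per sample are unrestricted.
- **Limit of VRTD.** With epochs of fixed size, VRTD has worst-case $\mathcal D_T\ge c\sqrt T-O(1)$, even if it is tuned to the instance (Corollary 1).
- **Matching algorithm.** For known $T$, a modification of VRTD with instance-independent step sizes has $\mathcal D_T=2\kappa\log T+O(1)$ (Theorem 2). The remainder in (1) becomes $O(T^{-3/2}\log T)$ from any fixed initial point. Two passes give $\mathcal D_T=O(1)$ (Proposition 1).
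- **Nonlinear methods.** On an explicit continuous-state family, every one-pass method that observes at most $d$ values of each $g_t$ has worst-case $\mathcal D_T\ge c\log T-O(1)$ (Theorem 3).

The factor 2 has a simple origin. To use sample $t$ fully, a method needs a point near $\theta_*$ at which to evaluate $g_t$, and it must multiply the result by an approximation of $\bar A^{-1}$. The point can only come from earlier samples, which costs $\kappa/t$. In a linear method the multiplication can only be carried out by later samples, which costs $\kappa/(T-t)$.

## 2 Literature review

The covariance $\Sigma_\infty$ goes back to Polyak and Juditsky [17]. Li, Lan and Pananjady [14] showed that it gives the local asymptotic minimax risk when the sampling distribution is a free unknown. They also introduced VRTD and its accelerated version VRFTD. Related variance-reduced methods appear in [4, 9, 10]. TD with instance-independent step sizes is analysed in [11, 18].

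Second-order terms have mostly been studied through upper bounds. For smooth stochastic optimization, Gadat and Panloup [5] obtained an MSE remainder $O(T^{-5/4})$. ROOT-SGD [13] and Richardson-Romberg extrapolation [19] have a root-MSE remainder $O(T^{-3/4})$, which [19] describes as the best known for first-order methods. These results cover nonlinear problems, whereas ours concern the linear TD operator. Sharp Gaussian approximation for averaged linear stochastic approximation is studied in [3]. We do not know of a published result that identifies the optimal second-order MSE over a class containing both TD and its variance-reduced versions.

Several of our tools come from earlier work.

- Our class is a stochastic version, with deterministic coefficients, of the linear span methods of [14]. Representing such methods by polynomials is standard; see [1].
- A logarithmic cumulative cost of querying near an unknown root appears in Lai and Robbins [12].
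- Averages of one-step corrections with nuisance parameters estimated from past data are used in [15]. Estimating two nuisance parameters on separate folds is the idea of Newey and Robins [16], and Proposition 1 applies it directly.
- Updating from a running average with accumulated responses goes back to Bather [2].
- Theorem 3 uses the integration by parts behind the van Trees inequality [6].

The new step in our algorithm is to estimate $\bar A^{-1}$ from *future* samples, within one forward pass and without storing a matrix.

## 3 Notations and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{L^2}=\mathbb E^{1/2}\|X\|^2$. Throughout, $T\ge2$ and $\bar t=T-t+1$. Set
$$\varepsilon_t=g_t(\theta_*),\qquad \zeta_t=\bar A^{-1}\varepsilon_t,\qquad W_t=\bar A^{-1}(A_t-\bar A).$$
These variables are centred, and
$$\bar A^{-1}g_t(\theta)=(I+W_t)(\theta-\theta_*)+\zeta_t.\tag{2}$$
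Define
$$\Sigma_\infty=\mathbb E\zeta_1\zeta_1^\top,\qquad \sigma^2=\mathrm{Tr}(\Sigma_\infty),\qquad \kappa=\mathbb E\,\mathrm{Tr}(W_1\Sigma_\infty W_1^\top).$$
For random $d\times d$ matrices we use
$$\langle X,Y\rangle=\mathbb E\,\mathrm{Tr}(X\Sigma_\infty Y^\top),\qquad |X|^2=\langle X,X\rangle.$$
Thus $|I|=\sigma$ and $|W_t|^2=\kappa$. The positive constants $c,C$ may change from line to line and never depend on $T$.

## 4 Main results

### 4.1 Lower bound for linear one-pass methods

We use the following assumptions, which correspond to those of [8].

**TD1.** *The tuples $Z_t$ are i.i.d., with $s_t\sim\mu$, $a_t\sim\pi(\cdot|s_t)$ and $s'_t\sim P(\cdot|s_t,a_t)$.*

**TD2.** *We have $\|\psi\|\le1$ and $|r|\le1$, and the matrix $\Sigma_\psi=\mathbb E\psi(s_1)\psi(s_1)^\top$ is positive definite.*

**TD3.** *The covariance of $\varepsilon_1$ is positive definite, and $A_1$ is not almost surely constant.*

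Under TD1 and TD2, stationarity and the Cauchy-Schwarz inequality give
$$\|A_t\|\le2,\qquad x^\top\bar Ax\ge\omega\|x\|^2,\qquad\text{where }\omega=(1-\gamma)\lambda_{\min}(\Sigma_\psi).\tag{3}$$
In particular, $\|\bar A^{-1}\|$, $\|\theta_*\|$ and $d$ are at most $1/\omega$.

Assumption TD3 gives $\Sigma_\infty\succ0$ and $\kappa>0$. Its second part is automatic for $d\ge2$, because $A_1$ has rank at most one while $\bar A$ is invertible.

**Definition 1.** *A linear one-pass method evaluates each $g_t$ at finitely many points*
$$x_{t,i}=\theta_0+\sum_{j<t}\sum_l\beta_{t,i}^{j,l}\,g_j(x_{j,l}),$$
*and returns a point $\hat\theta=x_{T+1,1}$ of the same form. The coefficients $\beta_{t,i}^{j,l}$ are deterministic real numbers that do not depend on $\theta_0$.*

The definition covers TD(0), VRTD, VRFTD and the ROOT-SGD recursion. It allows minibatches, momentum, restarts, extrapolation and signed averaging weights. It excludes projections, matrix gains and data-dependent step sizes.

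For $u\in(0,1]$, the *instance at scale $u$* is obtained by multiplying $\psi$ and $r$ by $\sqrt u$. This replaces $g_t$ by $ug_t$ and preserves TD1–TD3, $\theta_*$, $\Sigma_\infty$ and $\kappa$. Let $\mathcal D_T^*(u)$ be the supremum of $\mathcal D_T$ at scale $u$ over $\|\theta_0-\theta_*\|\le1$.

**Theorem 1.** *Assume TD1, TD2, TD3 and let $\delta\in(0,1)$. There is a constant $C$, depending only on the instance and on $\delta$, such that every linear one-pass method satisfies*
$$\mathcal D_T^*(1)\ge\kappa\log T-C,\qquad\sup_{u\in[1-\delta,1]}\mathcal D_T^*(u)\ge2\kappa\log T-C.$$

The coefficients may be chosen with full knowledge of $T$, $\delta$ and the instance at scale 1. They only have to be the same for all $u$ and $\theta_0$.

*Proof.* By Lemma 1, the output has the form
$$\hat\theta=\theta_0-\sum_{j=1}^TR_j\,g_j(\theta_0),\tag{4}$$
where $R_j$ is a polynomial in the later matrices $A_{j+1},\dots,A_T$. Define
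$$\Delta_j=TR_j\bar A-I,\qquad m_j=|\mathbb E\Delta_j|,\qquad c_{jt}=\langle\Delta_j,W_t\rangle.$$
By independence, $c_{jt}=0$ for $t\le j$. We will see that the columns and the rows of this triangular array must sum approximately to $-\kappa$. Denote the discrepancies by
$$\alpha_t=\kappa+\sum_{j<t}c_{jt},\qquad \ell_j=\kappa+\sum_{t>j}c_{jt}.$$
Lemma 2 states that
$$\mathcal D_T^*(1)+2\sigma^4\ge\frac1\kappa\sum_{j<t}c_{jt}^2+c_0\sum_t\alpha_t^2+\frac12\sum_jm_j^2,\tag{5}$$
where $c_0>0$ depends only on the instance.

Let $L=\lceil T/2\rceil$. We use the columns $2\le t\le L$ and the rows $L\le j<T$, which occupy disjoint parts of the triangle. By the Cauchy-Schwarz inequality,
$$\frac1\kappa\sum_{j<t}c_{jt}^2\ge\frac{(\kappa-\alpha_t)^2}{\kappa(t-1)}\ge\frac{\kappa-2\alpha_t}{t-1}\quad\text{for fixed }t,\qquad \frac1\kappa\sum_{t>j}c_{jt}^2\ge\frac{\kappa-2\ell_j}{T-j}\quad\text{for fixed }j.$$
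Moreover,
$$c_0\alpha_t^2-\frac{2\alpha_t}{t-1}\ge-\frac1{c_0(t-1)^2},$$
which is summable. The columns alone therefore give the first claim. Adding the rows, we obtain
$$\mathcal D_T^*(1)\ge2\kappa\log T-C+\sum_{j=L}^{T-1}\Big(\frac{m_j^2}2-\frac{2\ell_j}{T-j}\Big).\tag{6}$$

Running the method at scale $u$ is the same as running, at scale 1, the method with all coefficients multiplied by $u$. Hence (6) holds for $\mathcal D_T^*(u)$, with the same $C$ and with the corresponding quantities $m_j(u)$ and $\ell_j(u)$.

Lemma 3 provides a probability density $w$ on $[1-\delta,1]$ such that
$$\Big|\int\ell_j(u)w(u)\,du\Big|\le C\bar m_j,\qquad\text{where }\bar m_j^2=\int m_j(u)^2w(u)\,du.$$
Integrate (6) against $w$. The $j$-th summand becomes at least
$$\frac{\bar m_j^2}2-\frac{2C\bar m_j}{T-j}\ge-\frac{2C^2}{(T-j)^2}.$$
These terms are summable, which proves the second claim. □

**Remark 1.** Some uncertainty in the scale is necessary for the factor 2. Suppose that $\bar A=\lambda I$ with $\lambda$ known exactly, and run TD(0) with steps $1/(\lambda t)$. The errors are centred for $t\ge1$. For $t\ge2$, the matrices $V_t=t^2\,\mathrm{Cov}(\theta_t)$ satisfy
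$$V_t=V_{t-1}+\Sigma_\infty+(t-1)^{-2}\,\mathbb E[W_1V_{t-1}W_1^\top].$$
This gives successively $V_t=O(t)$, then $V_t=t\Sigma_\infty+O(\log t)$, and finally $\mathcal D_T=\kappa\log T+O(1)$. So the first bound of Theorem 1 is attained on such instances.

Inequality (5) also limits the algorithm analysed in [8, Theorems 2 and 3]. That algorithm has $K$ epochs. Each epoch averages $N$ operators at its initial point $\theta_{k,0}$ to form a control variable $\hat g$. It then makes $n$ steps along $g_t(\theta)-g_t(\theta_{k,0})+\hat g$ with fresh samples. Thus $T=K(N+n)$.

**Corollary 1.** *Assume TD1, TD2, TD3. For all $K,N,n\ge1$, all deterministic step sizes and all deterministic averaging weights, within or across epochs, VRTD satisfies*
$$\mathcal D_T^*(1)\ge c\sqrt T-2\sigma^4,$$
*where $c>0$ depends only on the instance.*

*Proof.* The first $N$ operators are evaluated only at $\theta_0$. In the construction of Lemma 1, no $R_j$ then involves $A_1,\dots,A_N$. Hence $\alpha_t=\kappa$ for $t\le N$.

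Each of the $Kn$ inner samples enters only through a difference of two values, in which $g_j(\theta_0)$ cancels. For these samples $R_j=0$ and $m_j=\sigma$.

The right side of (5) is therefore at least $c(N+Kn)$. Finally, $N+Kn\ge2\sqrt{KNn}\ge\sqrt{2T}$. □

### 4.2 Bounds for a two-sided VRTD algorithm

Algorithm 1 keeps the recentred increment of VRTD. Its anchor $y_t$ moves at every step, and every sample contributes to the control variable $v_t$. One sequence of step sizes is used twice, forwards and backwards.

---
**Algorithm 1** Two-sided VRTD

**Input:** number of samples $T$, initial point $\theta_0$, any $\eta>0$.

Set $\eta_t=\eta/\sqrt t$, $z_0=y_0=\theta_0$ and $v_0=p_0=0$.

**for** $t=1,\dots,T$ **do**
$$\begin{aligned}
y_t&=y_{t-1}+(z_{t-1}-y_{t-1})/t, &&\text{(anchor)}\\
\theta_t&=y_t-\eta_{\bar t}\,p_{t-1}, &&\text{(iterate)}\\
z_t&=z_{t-1}-\eta_t\,g_t(z_{t-1}), &&\text{(TD(0) step)}\\
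v_t&=v_{t-1}+g_t(y_t)/\bar t, &&\text{(control variable)}\\
p_t&=p_{t-1}+g_t(\theta_t)-g_t(y_t)+v_t. &&\text{(recentred step)}
\end{aligned}$$
**end for**

**Output:** $\hat\theta=\frac1T\sum_{t=1}^T\theta_t$.

---

This is a linear one-pass method. It uses three evaluations and $O(d)$ operations per sample, and $O(d)$ memory.

**Theorem 2.** *Assume TD1, TD2 and $\|\theta_0-\theta_*\|\le R$. Then Algorithm 1 satisfies*
$$\Big|\mathbb E\|\hat\theta-\theta_*\|^2-\frac{\mathrm{Tr}(\Sigma_\infty)}T-\frac{2\kappa\log T}{T^2}\Big|\le\frac C{T^2},$$
*where $C$ depends only on $\eta$, $R$ and a lower bound for $\omega$.*

*Proof.* Lemma 4 gives the exact representation
$$\hat\theta=\frac1T\sum_{t=1}^T\{y_t-Q_t\,g_t(y_t)\}.\tag{7}$$
Here $y_t$ depends only on the samples before $t$, and the matrix $Q_t$ depends only on the samples after $t$. Put $e_t=y_t-\theta_*$ and $D_t=Q_t\bar A-I$. Then $e_t$, $Z_t$ and $D_t$ are independent, and Lemma 5 gives
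$$\begin{aligned}
\Big\|e_t+\frac1t\sum_{j<t}\zeta_j\Big\|_{L^2}&\le Ct^{-3/4},&\|\mathbb Ee_t\|&\le C/t,\\
\Big\|D_t+\frac1{\bar t}\sum_{j>t}W_j\Big\|_{L^2}&\le C\bar t^{-3/4},&\|\mathbb ED_t\|&\le C/\bar t.
\end{aligned}\tag{8}$$
In particular, $\|e_t\|_{L^2}\le Ct^{-1/2}$ and $\|D_t\|_{L^2}\le C\bar t^{-1/2}$.

Substituting (2) into (7), we decompose the error as
$$-T(\hat\theta-\theta_*)=\underbrace{\sum_t\zeta_t}_{J}+\underbrace{\sum_tW_te_t}_{J^\rightarrow}+\underbrace{\sum_tD_t\zeta_t}_{J^\leftarrow}+\underbrace{\sum_tD_t(I+W_t)e_t}_{H}.\tag{9}$$
The first term has $\mathbb E\|J\|^2=T\sigma^2$.

The summands of $J^\rightarrow$ are martingale differences. Since
$$\mathbb E\Big\|W_t\,\frac1t\sum_{j<t}\zeta_j\Big\|^2=\frac{\kappa(t-1)}{t^2},$$
the bounds (8) give $\mathbb E\|W_te_t\|^2=\kappa/t+O(t^{-5/4})$.

The summands of $J^\leftarrow$ are martingale differences in reversed time, and in the same way $\mathbb E\|D_t\zeta_t\|^2=\kappa/\bar t+O(\bar t^{-5/4})$. Therefore
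$$\mathbb E\|J^\rightarrow\|^2=\kappa\log T+O(1),\qquad\mathbb E\|J^\leftarrow\|^2=\kappa\log T+O(1).$$

By independence and the Minkowski inequality, $\|H\|_{L^2}\le C\sum_t(t\bar t)^{-1/2}\le C$. Finally, Lemma 6 shows that the cross terms in the squared norm of (9) sum to $O(1)$. □

The constant in Theorem 2 is uniform over the scales $u\in[1-\delta,1]$. Combining the two theorems gives the exact answer.

**Corollary 2.** *Assume TD1, TD2, TD3 and fix $\delta\in(0,1)$. Then, with the infimum over all linear one-pass methods,*
$$\inf\ \sup_{u\in[1-\delta,1]}\ \sup_{\|\theta_0-\theta_*\|\le1}\mathbb E\|\hat\theta-\theta_*\|^2=\frac{\mathrm{Tr}(\Sigma_\infty)}T+\frac{2\kappa\log T}{T^2}+O(T^{-2}).$$

The two logarithms come from the two ends of the stream. They disappear if the data can be read cyclically.

**Proposition 1.** *Under the assumptions of Theorem 2, let $T$ be divisible by 3. There is a two-pass method with $O(d)$ memory for which $|\mathcal D_T|\le C$.*

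The proof is given in Appendix A.2.

### 4.3 Lower bound for nonlinear methods

We now drop linearity. A *$k$-point method* evaluates each $g_t$ at no more than $k$ points. These points are arbitrary measurable functions of a random seed and of the values returned for earlier samples. The output is an arbitrary measurable function of the seed and of all returned values. Memory and computation are unlimited.

**Theorem 3.** *For every $d\ge1$ and $\gamma\in(0,1)$ there is a family $\mathcal P$ of instances on a common continuous state space with the following properties. All instances have the same features, satisfy TD1, TD2, TD3, and have $\lambda_{\min}(\Sigma_\psi)\ge1/(4d+8)$. Every $d$-point method satisfies*
$$\sup_{\mathcal P}\mathcal D_T\ge c\log T-C,$$
*where $c,C>0$ depend only on $d$ and $\gamma$.*

*Proof.* Write $G_t=[A_t,-b_t]=\psi(s_t)\phi_t^\top$, where
$$\phi_t=\big(\psi(s_t)-\gamma\psi(s'_t),\,-r(s_t,a_t)\big)\in\mathbb R^{d+1}.$$
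Then $g_t(\theta)$ is the product of $G_t$ and the column $(\theta,1)$.

Lemma 7 constructs instances, indexed by small matrices $M\in\mathbb R^{d\times(d+1)}$, in which $G_t$ has the same law as under
$$d\mathsf L_M\propto\exp\{\mathrm{Tr}(M^\top G)\}\,d\mathsf L_0.$$
A method depends on the data only through the matrices $G_t$, so we may compute under $\mathsf L_M$.

Draw $M$ from a density $w$ that is the square of a smooth function supported in a small ball. We bound the risk averaged over $M$. For this purpose we may fix the seed and assume that the risk is finite. Put $x=(\theta_*,1)$ and $\tau=\mathbb E\,\mathrm{Tr}(\Sigma_\infty)$.

*Step 1: integration by parts.* Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^d$. Let $\partial_i$ be the derivative in $M$ along the vector field $X_i=\bar A^{-\top}\mathbf e_ix^\top$.

Since $(\mathbb E_MG_t)x=0$, the score of sample $t$ along $X_i$ is $\mathbf e_i^\top\zeta_t$. Differentiating the same identity gives $\partial_i\theta_*=-\Sigma_\infty\mathbf e_i$.

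Define $S_0\in\mathbb R^d$ by $S_{0,i}=\mathrm{div}(wX_i)/w$, and let $S_t=S_0+\sum_{j\le t}\zeta_j$. Then $\mathbb E\|S_t\|^2=C_0+t\tau$, where $C_0=\mathbb E\|S_0\|^2<\infty$. For the functions $F(M,Z_1,\dots,Z_t)$ used below, integration by parts in $M$ gives
$$\mathbb E[FS_{t,i}]=-\mathbb E[\partial_iF].\tag{10}$$
In particular, $\mathbb E[(\hat\theta-\theta_*)^\top S_T]=-\tau$.

*Step 2: the unobserved part of the score.* At time $t$, the queried vectors $(\theta,1)$ span a proper subspace of $\mathbb R^{d+1}$. Choose measurably a unit vector $\nu_t$ orthogonal to them. The returned values are then determined by the past and by
$$O_t=\big(\psi(s_t),\,(I-\nu_t\nu_t^\top)\phi_t\big).$$

Let $\mathcal G_t$ be generated by $M,O_1,\dots,O_t$, and let $\zeta_t'=\mathbb E[\zeta_t|\mathcal G_t]$. Later observations are functions of $O_1,\dots,O_t$ and of fresh samples, so $\mathbb E[\zeta_t|\mathcal G_T]=\zeta'_t$. The $\zeta_t'$ are martingale differences. Hence $S'=\mathbb E[S_T|\mathcal G_T]$ satisfies
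$$\mathbb E\|S'\|^2=C_0+T\tau-\sum_t\mathbb E\|\zeta_t-\zeta_t'\|^2.$$

The error $\hat\theta-\theta_*$ is $\mathcal G_T$-measurable. Expanding $\mathbb E\|T(\hat\theta-\theta_*)+S'\|^2\ge0$ and applying Lemma 8, we get
$$T^2\,\mathbb E\|\hat\theta-\theta_*\|^2-T\tau\ge\sum_t\mathbb E\|\zeta_t-\zeta'_t\|^2-C_0\ge c\sum_t\mathbb E(\nu_t^\top x)^2-C_0.\tag{11}$$

*Step 3: the queries cannot locate $x$.* Write $\nu_t=(\nu',\nu'')\in\mathbb R^d\times\mathbb R$ and $\rho_t^2=\mathbb E(\nu_t^\top x)^2$. Apply (10) with $t-1$ samples to $F=(\nu_t^\top x)\nu'_i$, and sum over $i$. This gives
$$c\,\mathbb E\|\nu'\|^2\le\mathbb E[\nu'^\top\Sigma_\infty\nu']=\mathbb E[(\nu_t^\top x)\,\nu'^\top S_{t-1}]\le C\rho_t\sqrt t.$$
Since $\nu''=\nu_t^\top x-\nu'^\top\theta_*$, we also have $1=\|\nu_t\|^2\le C\|\nu'\|^2+2(\nu_t^\top x)^2$.

Taking expectations, $1\le C\rho_t\sqrt t+2\rho_t^2$, and so $\rho_t^2\ge c/t$. Substitution into (11) finishes the proof. □

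The threshold $d$ is exact. Evaluations at $d+1$ affinely independent points reveal $(A_t,b_t)$, so a $(d+1)$-point method can compute the estimator of Proposition 1. For $3\le k\le d$, Theorems 2 and 3 show that the optimal worst-case $\mathcal D_T$ of $k$-point methods on $\mathcal P$ has order $\log T$.

### 4.4 Example

We evaluate $\kappa$ for the two-state process used in the experiments of [8]. Here $\gamma\in(1/2,1)$, the rewards are $\pm1$, and the state switches with probability $h/\gamma$, where $h=1-\gamma$. We take the coordinate vectors as features; their normalization does not affect $\kappa/\sigma^2$. Then
$$\bar A^{-1}=\frac2{3h}\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

By symmetry, the covariance of $\varepsilon_1$ is a positive multiple of $I$. Thus $\Sigma_\infty/\sigma^2$ has eigenvalues $9/10$ and $1/10$ on the vectors $f_\pm=(1,\pm1)/\sqrt2$. For a unit vector $f$,
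$$\mathbb E\|W_1f\|^2=\frac{20}{9h^2}\,\mathbb E\{f(s)-\gamma f(s')\}^2-1.$$
The expectation on the right equals $h^2/2$ for $f_+$ and $(h^2+4h)/2$ for $f_-$. Hence $\kappa/\sigma^2=(1+4/h)/9$.

For fixed $\gamma$, the best linear one-pass method in the sense of Corollary 2 therefore loses
$$\frac29\Big(1+\frac4{1-\gamma}\Big)\log T+O(1)$$
samples. VRTD with fixed epochs loses at least a multiple of $\sqrt T$.

## 5 Conclusion

For linear one-pass TD methods with independent data and a known number of samples, the optimal second term of the MSE is $2\kappa\log T/T^2$, in the worst-case sense of Corollary 2. Attaining it requires no knowledge of the spectrum of $\bar A$, but no tuning of VRTD with fixed epochs can attain it. On the family of Theorem 3, the logarithm also remains for nonlinear methods until they use enough evaluations to reconstruct $A_t$.

We have not optimized the dependence of the $O(T^{-2})$ term on $\gamma$ and $\lambda_{\min}(\Sigma_\psi)$, so the results do not identify the sample size at which the expansion becomes accurate. The exact constant for nonlinear $k$-point methods and the case of Markovian samples are also not treated here.

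## A Technical proofs

### A.1 Linear one-pass methods

**Lemma 1.** *Every linear one-pass method has the form (4). Each $R_j$ is a linear combination of $I$ and of products $A_{t_m}\cdots A_{t_1}$ with $j<t_1<\dots<t_m\le T$. Its coefficients are real numbers determined by the method.*

*Proof.* We show by induction on $t$ that each $x_{t,i}-\theta_0$ is a linear combination of vectors $A_{t_m}\cdots A_{t_1}g_j(\theta_0)$, with $m\ge0$ and $j<t_1<\dots<t_m<t$. This is trivial for $t=1$. The induction step follows from Definition 1 and the identity
$$g_t(x_{t,i})=g_t(\theta_0)+A_t(x_{t,i}-\theta_0).\qquad\square$$

**Lemma 2.** *Assume TD1, TD2, TD3. Then every linear one-pass method satisfies (5).*

*Proof.* By (2) and (4),
$$-T(\hat\theta-\theta_*)=B(\theta_0-\theta_*)+\sum_j(I+\Delta_j)\zeta_j,\qquad B=\sum_j\{\Delta_j+(I+\Delta_j)W_j\}.$$

Choose $\theta_0-\theta_*$ at random, independently of the data, as follows. Pick a vector from an orthonormal eigenbasis of $\Sigma_\infty$ with probability proportional to its eigenvalue, and give it a random sign. The result is a centred unit vector with covariance $\Sigma_\infty/\sigma^2$.

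Since $\Delta_j$ depends only on the samples after $j$, the vectors $(I+\Delta_j)\zeta_j$ are orthogonal in $L^2$, and $\mathbb EB=\sum_j\mathbb E\Delta_j$. Hence
$$\mathcal D_T^*(1)\ge\frac{|B|^2}{\sigma^2}+\sum_j|I+\Delta_j|^2-T\sigma^2=\frac{|B|^2}{\sigma^2}+2\langle B,I\rangle+\sum_j|\Delta_j|^2.$$
We have $2\langle B,I\rangle\ge-2\sigma|B|\ge-|B|^2/(2\sigma^2)-2\sigma^4$.

The matrices $W_t$ are orthogonal to each other and to all deterministic matrices. Bessel's inequality gives $|\Delta_j|^2\ge m_j^2+\kappa^{-1}\sum_tc_{jt}^2$. Therefore
$$\mathcal D_T^*(1)+2\sigma^4\ge\frac{|B|^2}{2\sigma^2}+\sum_jm_j^2+\frac1\kappa\sum_{j<t}c_{jt}^2.\tag{12}$$

For $j\ne t$ we have $\langle(I+\Delta_j)W_j,W_t\rangle=0$, because $W_{\min(j,t)}$ is centred and independent of the other factors. It follows that
$$\langle B,W_t\rangle=\alpha_t+\langle(\mathbb E\Delta_t)W_t,W_t\rangle.$$
Since $\Sigma_\infty\succ0$, the last term is at most $\kappa\|\mathbb E\Delta_t\|\le Cm_t$ in absolute value. A second application of Bessel's inequality gives
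$$\sum_t\alpha_t^2\le2\kappa|B|^2+C\sum_tm_t^2.$$
For a small enough $c_0$ we thus have $c_0\sum_t\alpha_t^2\le|B|^2/(2\sigma^2)+\frac12\sum_tm_t^2$. Together with (12), this proves (5). □

**Lemma 3.** *Assume TD1, TD2, TD3. Let $w$ be the probability density on $[1-\delta,1]$ proportional to $\{(u-1+\delta)(1-u)\}^{4d}$. Then, for every linear one-pass method and every $j$,*
$$\Big|\int\ell_j(u)w(u)\,du\Big|^2\le C\int m_j(u)^2w(u)\,du,$$
*where $C$ depends only on the instance and on $\delta$.*

*Proof.* Let $q(z)$ be the scalar polynomial obtained from $TR_j$ by replacing every $A_t$ with $z$. At scale $u$ it becomes $q_u(z)=uq(uz)$. Put $h_u(z)=q_u(z)-1/z$, so that $h_u(z)=uh_1(uz)$.

Each monomial of $R_j$ has independent factors. Hence $\mathbb E\Delta_j=h_u(\bar A)\bar A$ at scale $u$. For every eigenvalue $\lambda\in\mathbb C$ of $\bar A$, this gives
$$|h_u(\lambda)|\le\|h_u(\bar A)\|\le Cm_j(u).\tag{13}$$

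We next express $\ell_j(u)$ through $h_u$. Let $\tilde A_t=A_t-\bar A$. For $f$ in the span of $z^{-1},1,z,z^2,\dots$, let $f^{[1]}$ be the upper right block of
$$f\begin{pmatrix}\bar A&\tilde A_1\\0&\bar A\end{pmatrix},$$
and define the linear functional $\Lambda(f)=\langle f^{[1]}\bar A,W_1\rangle$.

For $f=z^m$ we have $f^{[1]}=\sum_{i=1}^m\bar A^{m-i}\tilde A_1\bar A^{i-1}$. On the other hand,
$$\mathbb E[A_{t_m}\cdots A_{t_1}\,|\,Z_t]-\bar A^m=\begin{cases}\bar A^{m-i}\tilde A_t\bar A^{i-1},&t=t_i,\\0,&t\notin\{t_1,\dots,t_m\}.\end{cases}$$
The samples are identically distributed, so summing over $t$ gives $\sum_tc_{jt}=\Lambda(q_u)$ at scale $u$.

For $f=1/z$ we have $f^{[1]}=-\bar A^{-1}\tilde A_1\bar A^{-1}$, and so $\Lambda(1/z)=-\kappa$. We conclude that $\ell_j(u)=\Lambda(h_u)$.

Extend $\Lambda$ linearly to complex coefficients. Suppose that $f$ and its first $2d-1$ derivatives vanish at every eigenvalue of $\bar A$. Then the polynomial $zf(z)$ is divisible by the characteristic polynomial of the block matrix. That matrix is invertible, so the Cayley-Hamilton theorem gives $\Lambda(f)=0$. Consequently,
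$$\Lambda(f)=\sum_\lambda\sum_{i<2d}\Lambda_{\lambda,i}\,f^{(i)}(\lambda),$$
with coefficients that depend only on the instance.

Finally, $h_u^{(i)}(\lambda)=u^{i+1}\lambda^{-i}\partial_u^i\{h_1(u\lambda)\}$. For $i<2d$, the derivative $w^{(i)}$ vanishes at both endpoints and satisfies $|w^{(i)}|\le C\sqrt w$. Integrating by parts $i$ times and using (13), we obtain
$$\Big|\int h_u^{(i)}(\lambda)\,w\,du\Big|=|\lambda|^{-i}\Big|\int\frac{h_u(\lambda)}u\,\partial_u^i(u^{i+1}w)\,du\Big|\le C\int m_j(u)\sqrt{w(u)}\,du.$$
The Cauchy-Schwarz inequality completes the proof. □

### A.2 Two-sided VRTD algorithm

Define matrices by the backward recursion
$$U_T=0,\qquad U_{t-1}=U_t-\eta_{\bar t}(U_tA_t-I),\qquad Q_t=\frac1{\bar t}\sum_{j=t}^TU_j.\tag{14}$$
Both $U_t$ and $Q_t$ depend only on $A_{t+1},\dots,A_T$. Algorithm 1 never forms them.

**Lemma 4.** *The output of Algorithm 1 satisfies (7), with $Q_t$ from (14).*

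*Proof.* Since $g_t(\theta_t)-g_t(y_t)=-\eta_{\bar t}A_tp_{t-1}$, we have $p_t=(I-\eta_{\bar t}A_t)p_{t-1}+v_t$. By (14),
$$U_tp_t-U_{t-1}p_{t-1}=U_tv_t-\eta_{\bar t}\,p_{t-1}.$$
The left side sums to zero, because $U_T=0$ and $p_0=0$. Hence
$$\sum_t\eta_{\bar t}\,p_{t-1}=\sum_tU_tv_t.\tag{15}$$
Substituting $v_t=\sum_{j\le t}g_j(y_j)/\bar j$ turns the right side into $\sum_jQ_jg_j(y_j)$. The claim follows from $\theta_t=y_t-\eta_{\bar t}p_{t-1}$. □

**Lemma 5.** *Under the assumptions of Theorem 2, the bounds (8) hold.*

*Proof.* We have $y_t=t^{-1}\sum_{j=0}^{t-1}z_j$ and
$$z_t-\theta_*=(I-\eta_tA_t)(z_{t-1}-\theta_*)-\eta_t\varepsilon_t.$$
Lemma 9 gives the first line of (8).

For the second line, rewrite (14) as
$$U_{t-1}-\bar A^{-1}=(U_t-\bar A^{-1})(I-\eta_{\bar t}A_t)-\eta_{\bar t}W_t.$$
After transposition and reversal of time, each column obeys the recursion of Lemma 9 with the matrices $A_t^\top$, which also satisfy (3). Therefore
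$$\Big\|Q_t-\bar A^{-1}+\frac1{\bar t}\sum_{j>t}W_j\bar A^{-1}\Big\|_{L^2}\le C\bar t^{-3/4},\qquad\|\mathbb EQ_t-\bar A^{-1}\|\le C/\bar t.$$
It remains to multiply by $\bar A$ on the right. □

**Lemma 6.** *Under the assumptions of Theorem 2, the following quantities are bounded in absolute value by $C$:*
$$\mathbb E[J^\top(J^\rightarrow+J^\leftarrow+H)],\qquad\mathbb E[(J^\leftarrow)^\top J^\rightarrow],\qquad\mathbb E[(J^\leftarrow)^\top H],\qquad\mathbb E[(J^\rightarrow)^\top H].$$

*Proof.* Write $H_t=D_t(I+W_t)e_t$ and $Y_t=W_te_t+D_t\zeta_t+H_t$. Put $\bar e_t=\mathbb Ee_t$ and $\bar D_t=\mathbb ED_t$. Independence gives
$$\begin{aligned}
\mathbb E[Y_t|Z_1,\dots,Z_{t-1}]&=\mathbb E[H_t|Z_1,\dots,Z_{t-1}]=\bar D_te_t,\\
\mathbb E[Y_t|Z_{t+1},\dots,Z_T]&=\mathbb E[H_t|Z_{t+1},\dots,Z_T]=D_t\bar e_t,\\
\mathbb E[Y_t|Z_t]&=W_t\bar e_t+\bar D_t\zeta_t+\bar D_t(I+W_t)\bar e_t.
\end{aligned}\tag{16}$$

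*The first quantity.* From (8) and (16),
$$\begin{aligned}
\mathbb E\Big[\sum_{j<t}\zeta_j^\top Y_t\Big]&=-\mathbb E[\zeta_t^\top\bar D_t\zeta_t]+O(t^{-1/4}\bar t^{-1}),\\
\mathbb E\Big[\sum_{j>t}\zeta_j^\top Y_t\Big]&=-\mathbb E[\zeta_t^\top W_t\bar e_t]+O(\bar t^{-1/4}t^{-1}),\\
\mathbb E[\zeta_t^\top Y_t]&=\mathbb E[\zeta_t^\top\bar D_t\zeta_t]+\mathbb E[\zeta_t^\top W_t\bar e_t]+O(t^{-1}\bar t^{-1}).
\end{aligned}$$
The main terms cancel when the three lines are added. The remainders sum over $t$ to $O(T^{-1/4}\log T)$, which is bounded.

*Blocks.* For $k\in\mathbb Z$, let $\mathcal I_k=\{t:2^k\le t/\bar t<2^{k+1}\}$ and $k_\pm=\max(\pm k,0)$. These blocks are ordered in time. The block $\mathcal I_k$ has at most $CT2^{-|k|}$ elements, and on it $t\ge cT2^{-k_-}$ and $\bar t\ge cT2^{-k_+}$.

Let $J_k^\rightarrow$, $J_k^\leftarrow$ and $H_{[k]}$ be the parts of the sums in (9) with $t\in\mathcal I_k$. Orthogonality for the first two, and the Minkowski inequality for the third, give
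$$\|J_k^\rightarrow\|_{L^2}\le C2^{-k_+/2},\qquad\|J_k^\leftarrow\|_{L^2}\le C2^{-k_-/2},\qquad\|H_{[k]}\|_{L^2}\le C2^{-|k|/2}.$$
In particular, $\|\sum_{i\le k}J_i^\leftarrow\|_{L^2}\le C(1+|k|)2^{-k_-/2}$.

*The second quantity.* For $i>k$, the vectors $J_i^\leftarrow$ and $J_k^\rightarrow$ are independent and centred. The pairs with $i\le k$ contribute at most $C\sum_k(1+|k|)2^{-|k|/2}\le C$.

*The last two quantities.* The same series bounds the contribution of the pairs $J_i^\leftarrow$, $H_{[k]}$ with $i\le k$.

For $t\in\mathcal I_k$, the vector $\sum_{i>k}J_i^\leftarrow$ depends only on the samples after $t$, and its $L^2$ norm is at most $C\sqrt{\log T}$. By (16), its expected inner product with $H_t$ is at most $C\sqrt{\log T}\;\bar t^{-1/2}t^{-1}$ in absolute value. The sum over $t$ is $O(T^{-1/2}\log^{3/2}T)$, which is bounded.

For $J^\rightarrow$ the argument is symmetric. The blocks $i\ge k$ are handled by $\|\sum_{i\ge k}J_i^\rightarrow\|_{L^2}\le C(1+|k|)$. For the blocks $i<k$, the first line of (16) gives the bound $C\sqrt{\log T}\;t^{-1/2}\bar t^{-1}$ for each $t\in\mathcal I_k$. □

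*Proof of Proposition 1.* Split the data into three consecutive folds of size $m=T/3$, indexed modulo 3. Let $y^{(k)}$ and $Q^{(k)}$ be the vector $y_m$ and the matrix $Q_1$ built from fold $k$ alone, with horizon $m$. Let $\hat g^{(k)}$ be the mean operator of that fold. Set
$$\hat\theta=\frac13\sum_{k=1}^3\big\{y^{(k-1)}-Q^{(k+1)}\hat g^{(k)}(y^{(k-1)})\big\}.$$

Identity (15) holds for any sequence $v_t$. Taking $v_t\equiv v/m$, we can compute $Q^{(k)}v$ in one reading of fold $k$, with $O(d)$ memory. So it suffices to read the folds in the order $1,2,3,1,2$.

Let $e=y^{(k-1)}-\theta_*$ and $D=Q^{(k+1)}\bar A-I$. Let $\hat\zeta$ and $\hat W$ be the means of $\zeta_t$ and $W_t$ over fold $k$. As in (9), the error of the $k$-th summand is
$$-\hat\zeta-(\hat We+D\hat\zeta+De+D\hat We).$$

Each product in brackets has at least two factors, and its factors come from different folds. By (8), every factor has $L^2$ norm $O(T^{-1/2})$ and mean $O(T^{-1})$. Each product thus has $L^2$ norm $O(T^{-1})$.

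Now take the expected inner product of such a product with the mean of $\zeta_t$ over one fold. It is zero if that fold supplies no factor. Otherwise the remaining factors may be replaced by their means, and it is $O(T^{-2})$.

Since $\mathbb E\|T^{-1}\sum_t\zeta_t\|^2=\sigma^2/T$, the claim follows. □

### A.3 Nonlinear methods

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $S=\mathbb B\cup\{o\}$ with an extra state $o$. Set $\psi(s)=s$ on $\mathbb B$ and $\psi(o)=0$. The actions form the interval $[-1,1]$, and $r(s,a)=a$.

Under $\mathsf L_0$, the variables $s,a,s'$ are independent. The action is uniform, and both states have law $\mu_0=\frac12\delta_o+\frac12\mathrm{Unif}(\mathbb B)$.

**Lemma 7.** *For each $M$ in a small closed ball around zero, there is an instance satisfying TD1, TD2, TD3 in which $G$ has the same law as under $\mathsf L_M$. It has $\lambda_{\min}(\Sigma_\psi)\ge1/(4d+8)$. On this ball, $\bar A^{-1}$, $\theta_*$ and $\Sigma_\infty$ are smooth in $M$, and $\Sigma_\infty\succeq cI$.*

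*Proof.* Since $G$ is bounded, $d\mathsf L_M/d\mathsf L_0\in[0.9,1.1]$ for small $M$. The measure
$$\chi_M=\mathsf L_M(s\in\cdot)-\mathsf L_M(s\ne o,\ s'\in\cdot)$$
is then at least $(0.9-0.55)\mu_0$. Its mass is $\mathsf L_M(s=o)$.

Modify $\mathsf L_M$ on the event $\{s=o\}$ by drawing $s'$ from the normalization of $\chi_M$. The law of $G$ is unchanged, because $G=0$ on this event. After the modification, $s$ and $s'$ have the same law. The conditional laws of $a$ given $s$, and of $s'$ given $(s,a)$, define a policy and a kernel for which TD1 holds.

Further, $\Sigma_\psi\succeq0.9\,I/(2d+4)$, so TD2 holds. The matrix $A_1$ is not constant, since it vanishes when $s=o$. Moments of $G$ are smooth in $M$. At $M=0$ we have $\theta_*=0$ and $\mathrm{Cov}(\varepsilon_1)=\Sigma_\psi/3\succ0$. The remaining claims follow after shrinking the ball. □

**Lemma 8.** *In the proof of Theorem 3, $\mathbb E\|\zeta_t-\zeta'_t\|^2\ge c\,\mathbb E(\nu_t^\top x)^2$.*

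*Proof.* Condition on $M$ and on the earlier samples. Then $\nu=\nu_t$ is fixed, and $\zeta'_t$ is a function of $O_t$.

Under $\mathsf L_0$, given $s\in\mathbb B$ and the event $s'\in\mathbb B$, the vector $\phi-(s,0)$ is uniform on $\gamma\mathbb B\times[-1,1]$. This cylinder contains the ball of radius $\gamma$ in $\mathbb R^{d+1}$.

Hence the law of $(s,\phi)$ under $\mathsf L_M$ dominates $c\,\mathsf L'$, where $\mathsf L'$ is defined as follows. The state $s$ is uniform on $\mathbb B$, and $\phi=(s,0)+\gamma\xi$, with $\xi$ independent and uniform on the unit ball of $\mathbb R^{d+1}$.

The reflection $\xi\mapsto\xi-2\nu\nu^\top\xi$ preserves both $\mathsf L'$ and $O_t$. It changes $\zeta_t=\bar A^{-1}s\,\phi^\top x$ by $-2\gamma\bar A^{-1}s\,(\nu^\top\xi)(\nu^\top x)$. Using $\|p-f\|^2+\|p'-f\|^2\ge\frac12\|p-p'\|^2$, we obtain for every function $f$
$$\mathbb E_{\mathsf L'}\|\zeta_t-f(O_t)\|^2\ge\gamma^2\,\mathbb E_{\mathsf L'}\|\bar A^{-1}s\|^2\;\mathbb E_{\mathsf L'}(\nu^\top\xi)^2\;(\nu^\top x)^2\ge c\,(\nu^\top x)^2.$$
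Taking expectations proves the claim. □

## B Auxiliary results

The next lemma is a quantitative form of the argument of Polyak and Juditsky [17]. We include its proof because we apply it in both directions of time.

**Lemma 9.** *Let $(X_t,\xi_t)$ be i.i.d. pairs of a matrix and a vector, with $\|X_t\|\le2$, $\mathbb E\xi_t=0$ and $\|\xi_t\|\le R'$. Suppose that $\bar X=\mathbb EX_t$ satisfies $x^\top\bar Xx\ge\omega\|x\|^2$ for all $x$. Let $f_0$ be deterministic with $\|f_0\|\le R'$, and set*
$$f_t=(I-\eta_tX_t)f_{t-1}-\eta_t\xi_t,\qquad\eta_t=\eta/\sqrt t.$$
*Then, with $C$ depending only on $\eta$, $\omega$ and $R'$,*
$$\Big\|\sum_{j=0}^{t-1}f_j+\bar X^{-1}\sum_{j=1}^{t-1}\xi_j\Big\|_{L^2}\le Ct^{1/4},\qquad\sum_{j\ge0}\|\mathbb Ef_j\|\le C.$$

*Proof.* Expanding the square gives
$$\mathbb E\|f_t\|^2\le(1-2\omega\eta_t+8\eta_t^2)\,\mathbb E\|f_{t-1}\|^2+C\eta_t^2.$$
Since $\eta_{t-1}/\eta_t=1+O(1/t)$, the ratios $\varrho_t=\mathbb E\|f_t\|^2/\eta_t$ satisfy $\varrho_t\le(1-\omega\eta_t)\varrho_{t-1}+C\eta_t$ for all large $t$. They are therefore bounded, and $\|f_t\|_{L^2}\le C(t+1)^{-1/4}$.

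Divide the recursion by the step size and sum by parts:
$$\bar X\sum_{j=0}^{t-1}f_j+\sum_{j=1}^t\xi_j=\frac{f_0}{\eta_1}-\frac{f_t}{\eta_t}+\sum_{j=1}^{t-1}\Big(\frac1{\eta_{j+1}}-\frac1{\eta_j}\Big)f_j-\sum_{j=1}^t(X_j-\bar X)f_{j-1}.$$
The first three terms on the right have $L^2$ norm at most $C(t^{1/4}+\sum_{j<t}j^{-3/4})\le Ct^{1/4}$. The last term is a martingale with squared $L^2$ norm at most $C\sum_{j\le t}j^{-1/2}\le Ct^{1/2}$. Removing the bounded term $\xi_t$ and multiplying by $\bar X^{-1}$ gives the first claim.

For the second claim, note that $\mathbb Ef_t=(I-\eta_t\bar X)\mathbb Ef_{t-1}$ and $\|I-\eta_t\bar X\|^2\le1-2\omega\eta_t+4\eta_t^2$. Thus
$$\|\mathbb Ef_t\|\le R'\exp\Big(-\omega\sum_{j\le t}\eta_j+2\sum_{j\le t}\eta_j^2\Big)\le R'(et)^{2\eta^2}e^{-\omega\eta\sqrt t},$$
which is summable. □
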